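# A Sharp Worst-Case Exponent for Repeated Splitting in Permutation Tests of Conditional Independence Given a Discrete Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence can be tested by splitting a sample, permuting one part, and comparing the parts with a two-sample test. The kernel conditional independence permutation test (KCIPT) does this for $B$ random splits and combines the results as though they were independent. We determine how much evidence such repetitions carry in the worst case over null distributions and two-sample statistics. Suppose the conditioning variable takes a bounded number of values, each observed many times, and permutations are drawn uniformly within ties. For even splits of $n$ points, the largest null probability that all $B$ p-values are at most $t$ is $t^{q_*+o(1)}$, where $q_*=\log_2(2e)\approx2.44$. This holds as $t\to0$ with $\ln(1/t)=o(n)$ and $q_*\ln(1/t)\le B\le t^{-o(1)}$. The upper bound comes from a finite-sample inequality and gives a rule for combining p-values that is valid for every statistic. An explicit example shows that, in this range, no monotone rule with that validity has a better exponent. On finite alphabets and in the limit of weak dependence, the rule raises the attained share of the optimal error exponent from 25% to 61%, and uneven splits bring it arbitrarily close to 100%.

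## 1 INTRODUCTION

The hypothesis $\mathcal H_0:X\perp\!\!\!\perp Y\mid Z$ says that a distribution $\mathrm P$ equals its factorization $\mathrm P^\circ=\mathrm P_{x|z}\mathrm P_{y|z}\mathrm P_z$. Tests of this hypothesis are a basic component of causal discovery. Doran, Muandet, Zhang, and Schölkopf (2014) proposed the KCIPT, which keeps half of the sample intact and permutes the $Y$ values of the other half among points with similar $Z$. A two-sample statistic compares the halves, and an *inner bootstrap* calibrates it by reshuffling them. The KCIPT uses the maximum mean discrepancy (MMD), but any statistic can take its place. Sen et al. (2017), for instance, use classifiers in a related reduction.

Splitting costs power. The KCIPT therefore adds an *outer bootstrap*, which averages the statistic over $B$ splits and compares the result with averages of independent draws from the $B$ inner null distributions. Doran et al. found that this gains power but can lose calibration, and they attributed the loss to inexact matching of $Z$. Lee and Honavar (2017) documented the loss further.

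Even with exact matching, the splits share one dataset. If every split returns a p-value of at most $t$, independence would justify reporting $t^B$. Rules designed for arbitrary or exchangeable dependence can report nothing below $t$, because they must allow the p-values to be identical. The exponent that is justified lies between these extremes, and it measures how far the outer bootstrap can be taken.

We find this exponent for discrete $Z$ with many observations per value, in the worst case over two-sample statistics. When a fraction $\theta$ of the sample is kept intact, it is

$$q_*=1+\frac1\lambda,\qquad \lambda=\ln\frac1{1-\theta}. \tag{1}$$

For even splits, $q_*=\log_2(2e)$. About $q_*\ln(1/t)$ splits attain the exponent, and increasing their number to $t^{-o(1)}$ does not improve it. The upper bound follows from an entropy inequality. The lower bound is an explicit example, which also covers the KCIPT's minimum-distortion permutation for continuous $Z$. It restricts monotone rules that see only the p-values and must be valid for every statistic. We then compute, on finite alphabets, how much power such rules recover. We also give a case with exact matching in which the type I error of the KCIPT approaches $0.317$ at every nominal level.

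## 2 ANALYSIS OF REPEATED SPLITTING

We begin by defining a split and its p-value. Next we bound the joint tail of the p-values and turn the bound into a test. We then show that its exponent cannot be improved. Logarithms are natural unless marked otherwise.

### 2.1 SPLITTING AND PERMUTING

Let $\Omega=(\mathbf x,\mathbf y,\mathbf z)$ be an i.i.d. sample of size $n$. The ranges of $X$ and $Y$ are arbitrary, and all probabilities in Section 2 are conditional on $\mathbf z$. A *stratum* is the set of indices sharing an observed value of $Z$, and $\ell$ is the number of strata. Fix $\theta\in(0,1)$, suppose that $k=\theta n$ is an integer, and put $m=n-k$. Thus $\lambda=\ln(n/m)$.

A *split* consists of a uniformly random $k$-subset $S\subset\{1,\dots,n\}$ of *kept* indices and a permutation $\pi$ that fixes every element of $S$. It produces the *pooled sample* $\Omega^\pi=(x_i,y_{\pi(i)},z_i)_{i\le n}$. We consider two schemes for drawing $\pi$.

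- In the **free scheme**, the indices outside $S$ are permuted uniformly and independently within each stratum.
- In the **zero-trace scheme**, they are deranged uniformly and independently within each stratum. A stratum with only one such index is left unchanged.

When $\theta=1/2$ and no stratum is exceptional, the zero-trace scheme is the KCIPT permutation step with ties among zero-distortion solutions broken uniformly. Different splits are independent of each other and of $(\mathbf x,\mathbf y)$.

A *two-sample statistic* $T$ is any measurable real function of two multisets. We write $T(\Omega^\pi,S)$ for its value on the pooled points inside and outside $S$. The inner bootstrap, run over all reshufflings, gives

$$p=\binom nk^{-1}\#\{S':|S'|=k,\ T(\Omega^\pi,S')\ge T(\Omega^\pi,S)\}.$$

For any fixed pooled sample, at most a fraction $t$ of the sets $S$ give $p\le t$. The p-values of $B$ splits are denoted $p_1,\dots,p_B$.

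**Definition 1.** *A combination rule is a function $C:[0,1]^B\to[0,1]$ that is nondecreasing in each argument. It may depend on $n$, $k$, and $\mathbf z$. It is valid for a scheme if $\Pr(C(p_1,\dots,p_B)\le\alpha)\le\alpha$ for every $\alpha$, every distribution satisfying $\mathcal H_0$, and every two-sample statistic.*

### 2.2 COMBINING THE SPLITS

A real function $\varphi(\Omega^\pi,S)$ is a *score* if, for every fixed pooled sample, the average of $e^{\varphi}$ over all $k$-subsets $S$ is at most one. Equivalently, $e^\varphi$ is an e-value for the inner bootstrap (Vovk and Wang, 2021).

The finite-sample exponent contains a correction for small strata. Let

$$\kappa(v)=1+\frac1{\max\{1,\ln v-1\}},\qquad \kappa(0)=2.$$

Let $\bar\kappa\in[1,2]$ be the expectation of $\kappa(v_{\min})$, where $v_{\min}$ is the smallest number of indices outside $S$ in any stratum. Put $\zeta=0$ for the free scheme and $\zeta=\ell\ln3$ for the zero-trace scheme. For any integer $1\le h\le k$, define

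$$q=\frac1{\bar\kappa}\left(1+\frac{m}{(m+h)\lambda}\right),\qquad K=e^{\zeta(1+m/h)}. \tag{2}$$

For the free scheme one takes $h=1$, and $K=1$. With even splits, this gives $q>1$ for every $\mathbf z$ once $n\ge6$, and $q>1.97$ for one stratum of 400 points.

**Theorem 1.** *Under $\mathcal H_0$ and either scheme, the following hold.*

*(a) Every score satisfies $\mathrm E\exp\big(q\,\mathrm E[\varphi\mid\Omega]\big)\le K$.*

*(b) For every two-sample statistic, $t\in(0,1)$, and $B\ge q\ln(1/t)$,*

$$\Pr(p_1\le t,\dots,p_B\le t)\le K(2t)^q.$$

*Proof.* Part (a) is proved in Supplement A. The idea is to tilt the data away from the null and ask how much the pooled sample then reveals about $S$. Asymptotically, each unit of this information requires one unit of relative entropy in the kept data and a further $1/\lambda$ units in the remaining data.

For (b), take $\varphi=\mathbf 1\{p\le t\}\ln(1/t)-\ln2$. This is a score, because the average of $e^\varphi$ is at most $(t\cdot t^{-1}+1)/2$. With $\rho=\Pr(p\le t\mid\Omega)$, part (a) gives $\mathrm E\,t^{-q\rho}\le2^qK$. The splits are independent given $\Omega$, so the probability in question is

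$$\mathrm E\rho^B\le\mathrm E\,e^{-B(1-\rho)}\le\mathrm E\,t^{q(1-\rho)}\le K(2t)^q.\qquad\square$$

> **Algorithm 1: Combining repeated splits**
>
> **Require:** sample $\Omega$, statistic $T$, scheme, $\theta$, $B$, $h$
>
> 1. Compute $q$ and $K$ from Equation 2.
> 2. Draw $B$ splits and compute $p_1,\dots,p_B$.
> 3. Return $\min\big\{1,\ 2^qK\max\{p_1^q,\dots,p_B^q,e^{-B}\}\big\}$.

Algorithm 1 is a valid rule. For $\alpha<1$, its output can be at most $\alpha$ only if $\alpha\ge2^qKe^{-B}$. In that case Theorem 1(b) applies with $t=(\alpha/K)^{1/q}/2$.

### 2.3 A MATCHING EXAMPLE

The lower bound needs little from the permutation. Let $F$ be the number of fixed points of $\pi$ outside $S$.

**Theorem 2.** *For every $\theta\in(0,1)$, $C_0\ge1$, and $\varepsilon>0$, there is $c>0$ with the following property. Fix any $\mathbf z$ and any scheme that draws splits independently of $(\mathbf x,\mathbf y)$ with $\mathrm E\,e^F\le C_0$. If $e^{-cn}\le t\le c$, then there are a null distribution and a $\{0,1\}$-valued two-sample statistic such that, for all $B\le t^{-c}$,*

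$$\Pr(p_1\le t,\dots,p_B\le t)\ge t^{q_*+\varepsilon}.$$

*Consequently, for these $t$ and $B$, every valid rule has $C(t,\dots,t)\ge t^{q_*+\varepsilon}$.*

*Proof.* The probability bound is proved in Supplement B. The last claim follows from monotonicity and validity at $\alpha=C(t,\dots,t)$. $\square$

The simplest form of the example explains the constant for even splits. Mark out $(e/2)^{a/2}$ disjoint cells of $(x,y)$ pairs, each expected to hold $a$ points. Let $T$ indicate that the kept half misses a cell. With probability about $(e/2)^{a/2}e^{-a}=(2e)^{-a/2}$, the whole sample misses one. A typical permutation then puts about $a/2$ points in that cell, and the inner bootstrap returns roughly $2^{-a/2}$. The ratio of the two exponents is $\log_2(2e)$.

A minimum-distortion derangement computed from $\mathbf z$ has $F=0$, so Theorem 2 covers it whether or not $Z$ is discrete. Both schemes of Section 2.1 satisfy the assumption with $C_0=e^{2\ell}$. Indeed, $F\le\ell$ in the zero-trace scheme, and a uniform permutation of one stratum has

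$$\mathrm E\,e^F=\sum_j\mathrm E\binom Fj(e-1)^j\le e^{e-1}.$$

On the event in Theorem 2, the outer bootstrap applied to this statistic would report $\prod_bp_b\le t^B$. It is therefore invalid for general statistics already at $B=3$.

**Corollary 1.** *Fix $\theta$, $\ell$, $\varepsilon>0$, and either scheme. There are $c>0$ and $n_0$ such that the following holds. If all $\ell$ strata have at least $n_0$ points, $e^{-cn}\le t\le c$, and $q_*\ln(1/t)\le B\le t^{-c}$, then*

$$t^{q_*+\varepsilon}\le\sup_{\mathrm P\in\mathcal H_0,\;T}\Pr(p_1\le t,\dots,p_B\le t)\le t^{q_*-\varepsilon}.$$

*Proof.* In a stratum of size $v$, the number of indices outside $S$ has mean $(1-\theta)v$ and variance at most $v$. Hence $\bar\kappa\to1$ as $n_0\to\infty$. Take $h=\lceil\eta n\rceil$ with $\eta$ small and fixed. For large $n_0$, we have $q_*-\varepsilon/2\le q\le q_*$, and $K$ is bounded. Now apply Theorems 1 and 2, decreasing $c$ until $2^{q_*}K\le c^{-\varepsilon/2}$. $\square$

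## 3 RELATED WORK

Lee and Honavar (2017) responded to the miscalibration of the KCIPT by designing a different test. Kim et al. (2022) and Chen, Hore, and Barber (2026) bound the error that local permutation tests incur when $Z$ is matched approximately. The dependence between splits studied here remains when that error is zero.

General methods for combining splits use quantiles or averages of p-values (Meinshausen, Meier, and Bühlmann, 2009; Vovk and Wang, 2020), with refinements under exchangeability (Gasparin, Wang, and Ramdas, 2025). These methods have exponent one. A larger exponent is known when each p-value uses only a fraction $\theta$ of an i.i.d. sample. The inequalities of Hoeffding (1963) and Finner (1992) then give the analogue of Theorem 1(a) with exponent $1/\theta$, and DiCiccio, DiCiccio, and Romano (2020) construct exact tests from repeated subsamples. This is the closest earlier guarantee that we know. In our setting each split uses the entire sample, yet $q_*>1/\theta$ for every $\theta$. The gain arises because the inner bootstrap is valid conditionally on the pooled sample.

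Guo and Shah (2025) calibrate aggregated tests asymptotically by rerunning them on subsamples. With exact ties, one can also calibrate the whole procedure by rerunning it on permuted datasets. These approaches use more than $p_1,\dots,p_B$, so Theorem 2 does not restrict them.

Our proof uses the duality between entropy inequalities and exponential moment bounds (see Carlen and Cordero-Erausquin, 2009). It also uses the sharp entropy subadditivity for permutations of Bristiel and Caputo (2024), which strengthens that of Carlen, Lieb, and Loss (2006). Lemma 1 follows the local-to-global method of Cryan, Guo, and Mousa (2021), while retaining a factor specific to uniform subsets. Caputo and Salez (2024) give related contraction estimates. The comparison of an entropy increment with a total is in the spirit of the area theorem for erasure channels (Ashikhmin, Kramer, and ten Brink, 2004).

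## 4 ASYMPTOTIC EVALUATION

We evaluate power and calibration analytically. In this section $\mathbf z$ is random.

**Power.** Let $X$, $Y$, and $Z$ have finite ranges, and let $\mathrm P\ne\mathrm P^\circ$ have full support. We ask for which $\gamma>0$ a test at level $e^{-\gamma n}$ can have power tending to one. For unrestricted tests, the threshold is $I=\mathrm{KL}(\mathrm P\|\mathrm P^\circ)$, by Stein's lemma and the likelihood ratio test (Hoeffding, 1965). With $\mathrm R=\theta\mathrm P+(1-\theta)\mathrm P^\circ$, define

$$J=\theta\,\mathrm{KL}(\mathrm P\|\mathrm R)+(1-\theta)\,\mathrm{KL}(\mathrm P^\circ\|\mathrm R).$$

Let $\hat J$ be the same expression with the empirical distributions of the kept and permuted parts in place of $\mathrm P$ and $\mathrm P^\circ$.

**Theorem 3.** *In this setting, use either scheme and level $e^{-\gamma n}$.*

*(a) A single split with $T=\hat J$ has power tending to one if $\gamma<J$. With any statistic, its power tends to zero if $\gamma>J$.*

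*(b) If $\gamma<q_*J$, then Algorithm 1 has power tending to one with $T=\hat J$, $B=\lceil2\gamma n\rceil$, and $h=\lceil\eta n\rceil$ for a sufficiently small fixed $\eta>0$.*

*(c) For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon$, $\theta$, and the range of $Z$, such that the following holds. If $J<c$ and $\gamma>(q_*+\varepsilon)J$, then every valid rule with $\ln B=o(n)$ has power tending to zero, with any statistic.*

*Proof.* Suppose that the value $w$ occurs $n_w$ times in the pooled sample and $k_w$ times in the kept part. A reshuffling reproduces these counts with probability

$$\binom nk^{-1}\prod_w\binom{n_w}{k_w}=e^{-n\hat J+O(\ln n)}.$$

Thus $p\ge e^{-n\hat J-O(\ln n)}$ for every statistic. There are polynomially many count vectors, so $p\le e^{-n\hat J+O(\ln n)}$ when $T=\hat J$.

The kept part is i.i.d. from $\mathrm P$. In the free scheme, condition on the marginal counts $N_{xz},N_{yz},N_z$ outside $S$. Each joint count in the permuted part is then hypergeometric with mean $N_{xz}N_{yz}/N_z$. Hoeffding's (1963) inequalities and continuity show that $\Pr(|\hat J-J|>\xi)$ is exponentially small in $n$ for every fixed $\xi>0$. The zero-trace scheme multiplies this bound by at most $3^\ell$. Hence $\hat J\to J$ in probability, uniformly over $e^{o(n)}$ splits.

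This proves (a). It also proves (b), because $K$ is bounded and $q$ is arbitrarily close to $q_*$ with probability tending to one when $\eta$ is small. For (c), take $c$ from Theorem 2 and choose $\xi>0$ with $J+\xi<c$ and $(q_*+\varepsilon)(J+\xi)<\gamma$. With probability tending to one, all p-values are at least $t=e^{-n(J+\xi)}$. The rule then returns at least $t^{q_*+\varepsilon}>e^{-\gamma n}$. $\square$

As $\mathrm P/\mathrm P^\circ\to1$ uniformly, a second-order expansion gives $J/I\to\theta(1-\theta)$. In this limit, the attainable shares of the optimal exponent $I$ are as follows.

| Kept fraction $\theta$ | $q_*$ | One split | Best valid rule, $\ln B=o(n)$ |
|---|---|---|---|
| $1/2$ | 2.44 | 25% | 61% |
| $1/4$ | 4.48 | 19% | 84% |
| $1/10$ | 10.49 | 9% | 94% |
| $\to0$ | $\to\infty$ | $\to0$ | $\to100\%$ |

**Calibration.** The statistic in Theorem 2 is built to be extreme. Dependence between splits also affects the MMD on a simple distribution.

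**Proposition 1.** *Let $Z$ be constant, and let $X$ and $Y$ be independent and uniform on $\{-1,1\}$. Run the KCIPT with Gaussian kernels of fixed bandwidth, uniform derangements, and exact evaluation of its inner and outer null distributions. For every nominal level $\alpha\in(0,1)$,*

$$\lim_{B\to\infty}\lim_{n\to\infty}\Pr(\text{reject})=\Pr(\chi_1^2>1)\approx0.317.$$

*Proof.* On $\{-1,1\}$, a Gaussian kernel equals $c_0+c_1xx'$ with $c_0,c_1>0$. Let $\epsilon_{bi}=1$ for $i\in S_b$ and $\epsilon_{bi}=-1$ otherwise. For fixed positive weights $w_j$, the statistic of split $b$ satisfies

$$\tfrac n4\mathrm{MMD}_b=\sum_{j=1}^3w_jV_{bj}^2,\qquad V_b=n^{-1/2}\sum_i\epsilon_{bi}\,(x_i,\ y_{\pi_b(i)},\ x_iy_{\pi_b(i)}).$$

The monomials $x_i$, $y_i$, and $x_iy_j$ are orthonormal. Two splits share $n/4+o_P(n)$ kept indices and $O_P(1)$ permuted pairs. Given the splits, all variances are therefore one, and $\mathrm{Cov}(V_{b3},V_{b'3})\to1/4$ for $b\ne b'$. All other covariances tend to zero. For fixed $B$, the summands have a dependency graph of bounded degree, so the joint limit is Gaussian (Janson, 1988). In that limit, $V_{b3}=\frac12\xi_0+\frac{\sqrt3}2\xi_b$ for independent standard normal variables $\xi_0,\dots,\xi_B$.

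Each pooled sample is i.i.d. and uniform. By the central limit theorem for sampling without replacement (Hájek, 1960), each rescaled inner null distribution converges in probability to that of a sum of three independent $\chi_1^2$ variables with weights $w_j$. As $B\to\infty$, the limiting critical value thus tends to $w_1+w_2+w_3$. The limiting statistic tends to $w_1+w_2+w_3(\xi_0^2+3)/4$, which is larger exactly when $\xi_0^2>1$. $\square$

## 5 DISCUSSION

Against weak dependence, an even split is best when it is used once. When many splits are combined, the error exponent is better if only a small part of the sample is kept. These comparisons concern small significance levels. Algorithm 1 uses the largest p-value, and we do not claim that it improves power at a conventional level such as $0.05$.

The proof of Theorem 1 uses only that the law of $\mathbf y$ given $(\mathbf x,\mathbf z)$ is invariant under permutations within strata. It therefore extends to bins of a continuous $Z$, provided the total variation distance to such an invariant law is added to the bound in part (b).

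Three questions remain open. We have no matching upper bound for the minimum-distortion permutation with continuous $Z$. We have not determined the exponent for fixed $B$. Finally, the example in Theorem 2 is not an MMD, so rules that need only be valid for kernel statistics might have a larger exponent.

## 6 CONCLUSION

For discrete conditioning with many observations per value, and in the range of Corollary 1, repeated splits have worst-case tail exponent $1+1/\ln(1/(1-\theta))$. A simple rule with finite-sample validity attains this exponent, and an empty-cell statistic shows that no valid monotone rule exceeds it. For the even splits of the KCIPT, the repetitions count as about 2.44 independent tests in the worst case.

## SUPPLEMENTARY MATERIALS

### A PROOF OF THEOREM 1(a)

We use the following result of Bristiel and Caputo (2024). For $v\ge2$ and any random permutation $\sigma$ of $v$ elements,

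$$\sum_{i=1}^v\mathrm{KL}\big(\mathrm{law}(\sigma(i))\,\|\,\mathrm{uniform}\big)\le\frac{v\ln v}{\ln v!}\,\mathrm{KL}\big(\mathrm{law}(\sigma)\,\|\,\mathrm{uniform}\big). \tag{3}$$

The constant is at most $\kappa(v)$, because $v!\ge v^{v/2}$ and $v!\ge(v/e)^v$.

**Reduction to an entropy inequality.** Let $G$ be the group of permutations that preserve every stratum, and let $\mu$ be the uniform law on $G$. Under $\mathcal H_0$, replacing $\mathbf y$ by $(y_{\sigma(i)})_i$ for an independent $\sigma\sim\mu$ does not change the law of the sample. We may therefore fix $(\mathbf x,\mathbf y,\mathbf z)$ and regard $\sigma$ as the data. The pooled sample is then determined by $U=\sigma\circ\pi$.

Put $\bar\varphi(\sigma)=\mathrm E[\varphi\mid\sigma]$, and let $\nu\propto e^{q\bar\varphi}\mu$. From now on, draw $\sigma\sim\nu$, independently of $(S,\pi)$. Writing $H$ for Shannon entropy, define

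$$D=\mathrm{KL}(\nu\|\mu),\qquad\Delta=\ln\binom nk-H(S\mid U).$$

The definition of $\nu$ gives $\ln\mathrm E_\mu e^{q\bar\varphi}=q\,\mathrm E\varphi-D$. The variational formula for relative entropy, applied conditionally on $U$, gives $\mathrm E\varphi\le\Delta$ because $\varphi$ is a score. It remains to prove

$$q\Delta\le D+\ln K. \tag{4}$$

List $S$ in uniformly random order as $s_1,\dots,s_k$, and set

$$\delta_j=\ln(n-j+1)-H(s_j\mid U,s_1,\dots,s_{j-1})\ge0.$$

By the chain rule, $\Delta=\sum_{j=1}^k\delta_j$. For a set $A$ of indices, let $D(A)$ be the relative entropy between the laws of the restriction $\sigma_A$ under $\nu$ and under $\mu$. Let $D_j$ be the average of $D(A)$ over all $j$-subsets, so that $D_0=0$.

**Lemma 1.** *The sequence $(n-j+1)\delta_j$, $1\le j\le k$, is nondecreasing.*

*Proof.* Let $j<k$ and $N=n-j+1$. Condition on values of $U,s_1,\dots,s_{j-1}$. Then $s_j$ and $s_{j+1}$ are distinct elements of a fixed $N$-set and have a common marginal law $w$. Put $\delta=\ln N-H(w)\ge0$.

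The joint law is supported off the diagonal, a set to which $w\otimes w$ gives mass $1-\sum_iw_i^2$. The mutual information of $s_j$ and $s_{j+1}$ is therefore at least $-\ln(1-\sum_iw_i^2)$. Jensen's inequality gives $\sum_iw_i^2\ge e^{-H(w)}=e^\delta/N$. Hence

$$\ln(N-1)-H(s_{j+1}\mid s_j)\ \ge\ \delta-\ln\Big(1-\frac{e^\delta-1}{N-1}\Big)\ \ge\ \frac N{N-1}\,\delta.$$

Averaging over the conditioning gives $(N-1)\delta_{j+1}\ge N\delta_j$. $\square$

**Lemma 2.** *For $0\le j<k$, we have $\sum_{i=j+1}^k\delta_i\le D_k-D_j+\zeta$.*

*Proof.* The ordered list $(s_1,\dots,s_k)$ is uniform. The sum is therefore the mutual information of $U$ and $(s_{j+1},\dots,s_k)$ given $(s_1,\dots,s_j)$.

Let $A=\{s_1,\dots,s_j\}$, and let $\nu^S$ be the law of $U$ given $S$. Let $\tilde\nu^A$ be the law on $G$ that has the same restriction to $A$ as $\nu$ and is uniform given that restriction. Mutual information is at most the mean divergence from any reference law that depends only on the conditioning variables. Since $U_A=\sigma_A$,

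$$\sum_{i>j}\delta_i\le\mathrm E\,\mathrm{KL}(\nu^S\|\tilde\nu^A)=\mathrm E\,\mathrm{KL}(\nu^S\|\mu)-D_j.$$

Given $\sigma$ and $S$, the law of $U$ has density at most $e^\zeta$ with respect to the uniform law on $\{u\in G:u_S=\sigma_S\}$. In the free scheme the density is one. In the zero-trace scheme, the bound holds because at least a third of the permutations of two or more elements are derangements. The same density bound holds given only $U_S$ and $S$. The chain rule now gives $\mathrm{KL}(\nu^S\|\mu)\le D(S)+\zeta$. $\square$

**Lemma 3.** *Let $g_j=\bar\kappa D-D_j$. Then $g_j/(n-j)$ is nondecreasing for $0\le j\le k$.*

*Proof.* Fix a set $A$ of size $j<k$. Let $\kappa_A$ be $\kappa$ evaluated at the smallest number of indices outside $A$ in any stratum. Under $\mu$ and given $\sigma_A$, the remaining assignments are uniform bijections, independent across strata.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Apply Equation 3 within each stratum, noting that a stratum with at most one remaining index contributes zero. Averaging over $\sigma_A$ gives

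$$\sum_{i\notin A}\big(D(A\cup\{i\})-D(A)\big)\le\kappa_A\big(D-D(A)\big)\le\kappa_AD-D(A).$$

A uniform $j$-subset can be drawn inside $S$, and $\kappa$ is nonincreasing, so $\mathrm E\kappa_A\le\bar\kappa$. Averaging over $A$ gives $(n-j)(g_j-g_{j+1})\le g_j$, which is the claim. $\square$

**Proof of Equation 4.** Let $\Lambda=\sum_{j>k-h}\delta_j$. By Lemma 1 the $\delta_j$ are nondecreasing, so $\delta_{k-h+1}\le\Lambda/h$. Applying Lemma 1 to the first $k-h$ terms gives

$$\Delta\le\frac{(m+h)\Lambda}{h}\left(\sum_{v=m+h+1}^n\frac1v+\frac h{m+h}\right)\le\frac{(m+h)\Lambda}h\,\lambda. \tag{5}$$

The last step bounds the two terms in parentheses by $\ln\frac n{m+h}$ and $\ln\frac{m+h}m$.

Lemmas 2 and 3 give

$$\Lambda\le g_{k-h}-g_k+\zeta\le\frac hm\,g_k+\zeta.$$

Lemma 2 with $j=0$ gives $\Delta\le D_k+\zeta$, and so $g_k\le\bar\kappa D-\Delta+\zeta$. Combining these bounds with Equation 5 yields

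$$\frac{m\Delta}{(m+h)\lambda}\le\frac{m\Lambda}h\le\bar\kappa D-\Delta+\zeta\Big(1+\frac mh\Big).$$

Moving $\Delta$ to the left and dividing by $\bar\kappa\ge1$ proves Equation 4. $\square$

### B PROOF OF THEOREM 2

**Parameters.** Put $\beta=(1-\theta)\lambda$. Then $0<\beta<\theta$ and $(1-\theta+\beta)/\beta=q_*$. Let $C_1=2+\ln(1+e^{\lambda^2/2})$. For $a\ge1$, define

$$M=\lceil e^{(\theta-\beta)a}\rceil,\qquad\tau_0=\beta a-(C_1+1)\sqrt a,\qquad\tau_1=(1-\theta+\beta)a+4.$$

Fix $a$ so large that

$$\tau_0>0,\qquad\tau_1/\tau_0\le q_*+\varepsilon/2,\qquad M\ge a+1,\qquad Me^{-a}\le1/4.$$

Given $t$, let $r=\lceil\ln(1/t)/\tau_0\rceil$. If $c$ is small enough, the assumptions on $t$ and $B$ imply

$$raM\le n,\qquad BC_0e^{-r}\le1/4,\qquad e^{-\tau_1}\ge t^{\varepsilon/2}. \tag{6}$$

**Distribution and statistic.** Let $X$ be uniform on $[0,1]^{n^2}$ and $Y$ uniform on $\{1,\dots,n^2\}$, with $X$, $Y$, and $Z$ independent. The *mark* of a pair $(x,y)$ is the $y$-th coordinate of $x$. The values $y_1,\dots,y_n$ are distinct with probability at least $1/2$. We condition on distinct values until the last step. The marks $W_{ij}$ of the pairs $(x_i,y_j)$ are then i.i.d. and uniform on $[0,1]$.

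The *cells* are the $rM$ disjoint intervals $[(j-1)a/n,\,ja/n)$, $1\le j\le rM$. Let $T=1$ if at least $r$ cells contain no mark from the kept part, and let $T=0$ otherwise.

For a set $A$ of $r$ cells, let $E_A$ be the event that no diagonal mark $W_{ii}$ lies in a cell of $A$. On $E_A$, every split has $T=1$.

**The p-value of one split.** Let $n_j$ be the number of pooled marks $W_{i,\pi(i)}$ in cell $j$. A uniform $k$-subset avoids $v$ given indices with probability at most $(m/n)^v=e^{-\lambda v}$. Put $u=e^{\beta a}$. On $E_A$, a union bound gives

$$p\le\sum_{|A'|=r}\ \prod_{j\in A'}e^{-\lambda n_j}\le u^{-r}\prod_{j=1}^{rM}\big(1+ue^{-\lambda n_j}\big).$$

With $s=a^{-1/2}\le1$, it follows that

$$p^s\le u^{-rs}\prod_{j\in A}\big(1+u^se^{-s\lambda n_j}\big)\prod_{j\notin A}\big(1+ue^{-\lambda n_j}\big). \tag{7}$$

Condition on $E_A$ and on the split. The pooled marks are independent. Those off the diagonal are uniform, and those on the diagonal are uniform outside the cells of $A$. The conditional means $\mu_j$ of the counts $n_j$ therefore satisfy

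$$\mu_j\ge a\quad(j\notin A),\qquad\mu_j=(1-\theta)a-Fa/n\quad(j\in A).$$

For any numbers $w_j\in[0,1]$, independence of the marks and $1-x\le e^{-x}$ give

$$\mathrm E\prod_jw_j^{n_j}\le\prod_je^{-\mu_j(1-w_j)}.$$

Expand the products in Equation 7 and apply this inequality to each term. This bounds the conditional expectation by the same product with every $w^{n_j}$ replaced by $e^{-\mu_j(1-w)}$.

Since $1-e^{-\lambda}=\theta$, the factors with $j\notin A$ contribute at most

$$(1+e^{(\beta-\theta)a})^{rM}\le e^{2r}.$$

For $j\in A$, the bounds $s\lambda-s^2\lambda^2/2\le1-e^{-s\lambda}\le1$ give

$$s\beta a-\mu_j(1-e^{-s\lambda})\le\lambda^2/2+Fa/n.$$

As $ra\le n$, these $r$ factors contribute at most $(1+e^{\lambda^2/2})^re^F$. Averaging over the split gives $\mathrm E[p^s\mid E_A]\le C_0u^{-rs}e^{C_1r}$. Since $t\ge e^{-r\tau_0}$, Markov's inequality yields

$$\Pr(p>t\mid E_A)\le e^{rs\tau_0}\,C_0u^{-rs}e^{C_1r}=C_0e^{-r}.$$

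**All splits together.** Let $\mathcal G=\{p_1\le t,\dots,p_B\le t\}$. By Equation 6 and a union bound, $\Pr(\mathcal G\mid E_A)\ge3/4$.

Let $N_0$ be the number of cells that contain no diagonal mark. Given $E_A$, each cell outside $A$ contains none with probability at most $e^{-a}$. Markov's inequality applied to $N_0-r$ gives

$$\Pr(N_0>2r\mid E_A)\le Me^{-a}\le1/4.$$

An outcome with $N_0\le2r$ belongs to at most $4^r$ of the events $E_A$. Consequently,

$$\Pr(\mathcal G)\ge4^{-r}\sum_A\Pr\big(\mathcal G\cap\{N_0\le2r\}\cap E_A\big)\ge\frac12\,4^{-r}\binom{rM}r\Big(1-\frac{ra}n\Big)^n.$$

We have $\binom{rM}r\ge M^r\ge e^{(\theta-\beta)ar}$. Since $ra/n\le1/M$ and $M\ge a+1$, the last factor is at least $e^{-raM/(M-1)}\ge e^{-r(a+1)}$.

Removing the conditioning on distinct $y_i$ costs a factor of at most two. Using $1+2\ln4<4$ and Equation 6, we obtain

$$\Pr(\mathcal G)\ge e^{-r\tau_1}\ge e^{-\tau_1}t^{\tau_1/\tau_0}\ge t^{q_*+\varepsilon}.\qquad\square$$
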